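\documentclass[pra,onecolumn,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\kb}{\bar{\kappa}}
\newcommand{\eps}{\varepsilon}
\def\Re{\operatorname{Re}}

\begin{document}

\title{Feedback Capacities of Quantum Amplifiers and Phase-Insensitive Gaussian Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Feedback cannot raise the capacity of a memoryless classical channel, but classical feedback can raise the classical capacity of a quantum channel. Here we settle the question for the standard channels of optical communication. First, we prove that noiseless classical feedback does not increase the classical capacity of any phase-insensitive (gauge-covariant) bosonic Gaussian channel with finitely many modes, under a mean constraint on a phase-invariant quadratic energy. This covers thermal-loss, additive-noise, and amplifier channels at all parameter values, and it allows adaptive protocols with quantum memories. Second, we prove that feedback does not enlarge the classical--quantum or the public--private capacity region of the quantum-limited amplifier, when no entanglement or key is shared in advance. Third, we show that feedback from the two receivers does enlarge the amplifier's broadcast capacity region, for gain $1<\kappa<2$ and mean photon number above $(\kappa-1)/(2-\kappa)$. Our converses are for vanishing error. They rest on a minimum output-entropy theorem with quantum side information, stated in terms of an entanglement measure that we construct by complex interpolation.
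\end{abstract}

\maketitle

\section{Introduction}

Shannon proved that a noiseless link from the receiver back to the sender leaves the capacity of a memoryless classical channel unchanged \cite{Shannon56}. A quantum channel offers more possibilities. Early transmissions can entangle the two laboratories, the receiver can measure his memory and report the outcome, and the sender can then use what remains of the entanglement for dense coding. Classical feedback is useless for entanglement-breaking channels \cite{BN05}, but there are other channels whose classical capacity it increases by an arbitrarily large amount \cite{BDSS06,SS09}.

It is therefore important to know on which side the channels of optical communication fall. Their unassisted capacities were found in \cite{GGCH14,GHG15}. For a single mode with transmissivity or gain $\gamma$, added noise of $\bar n$ photons, and mean input photon number $N_S$, the capacity is
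\begin{equation}\label{eq:single-mode}
g(\gamma N_S+\bar n)-g(\bar n),\qquad g(x)\equiv(x+1)\ln(x+1)-x\ln x .
\end{equation}
Ding, Quek, Shor, and Wilde \cite{DQSW19} bounded the feedback-assisted capacity by the maximum output entropy $g(\gamma N_S+\bar n)$. This settles the pure-loss channel, for which $\bar n=0$, and leaves a gap of $g(\bar n)$ otherwise. Later converse bounds \cite{DKQSWW20,Wilde26} were developed for finite-dimensional channels. The essential remaining case is the quantum-limited amplifier, because every phase-insensitive channel is a pure loss followed by such an amplifier. Qi and Wilde \cite{QW17} determined the trade-off and broadcast capacity regions of this channel without feedback.

In this paper, we first prove that \eqref{eq:single-mode} is also the capacity with classical feedback, and we prove the same for every multimode gauge-covariant Gaussian channel. Coherent-state coding without feedback is thus optimal among all adaptive strategies. The proof also shows that a finite-dimensional state shared in advance adds no more than its relative entropy of entanglement.

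We next consider sending classical information together with quantum or private information through a quantum-limited amplifier. We prove that the two trade-off curves of \cite{QW17} remain optimal with feedback. Previously this was known only at the endpoint of zero classical rate, from Pirandola's determination of the amplifier's two-way capacities \cite{Pirandola26}. The broadcast region of \cite{QW17} behaves differently: for a range of gains and energies, feedback strictly enlarges it.

The paper is organized as follows. Section~\ref{sec:moe} states the entropy theorem behind both converses. Sections~\ref{sec:classical}, \ref{sec:tradeoff}, and \ref{sec:broadcast} treat classical communication, the trade-offs, and the broadcast channel. Section~\ref{sec:discussion} relates our method to earlier ones, and Section~\ref{sec:conclusion} lists open questions. The three appendices prove the results of Section~\ref{sec:moe}. All logarithms are natural.

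\section{Minimum output-entropy theorem with side information}
\label{sec:moe}

Let $\kappa>1$ and $\kb\equiv\kappa-1$, and let $\tau_x$ be the thermal state with mean photon number $x$. The quantum-limited amplifier is the isometry from a mode $A'$ to modes $B$ and $E$ given by
\begin{equation}\label{eq:iso}
U_\kappa\ket{k}=\frac{\hat b^{\dagger k}\ket{\Omega}}{\sqrt{k!\,\kappa^k}}=\frac{\hat e^{k}\ket{\Omega}}{\sqrt{k!\,\kb^k}},\qquad
\ket{\Omega}=\kappa^{-1/2}\sum_{n}(\kb/\kappa)^{n/2}\ket{n}_B\ket{n}_E .
\end{equation}
We write $\A_\kappa$ and $\A_\kappa^c$ for the channels to $B$ and to $E$, and $\A_1$ for the identity channel. For coherent states, \eqref{eq:iso} gives
\begin{equation}\label{eq:hadamard}
\bra{\sqrt\kappa z}_B\,U_\kappa=\kappa^{-1/2}\ket{\sqrt{\kb}\,\bar z}_E\bra{z}_{A'} .
\end{equation}
Thus heterodyning $B$ is equivalent to heterodyning $A'$, and $E$ can be prepared from the outcome. Two copies of $\A_\kappa$, or of $\A^c_\kappa$, commute with a real beamsplitter. For $N\ge0$ we put
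\begin{equation}\label{eq:params}
N_B\equiv\kappa N+\kb,\qquad N_E\equiv\kb(N+1),\qquad
\mu\equiv\frac{N_E\,g'(N_E)}{(N_B+1)\,g'(N_B)} ,
\end{equation}
so that $\A_\kappa\circ\A_{N+1}=\A_{N_B+1}$ and $\A^c_\kappa\circ\A_{N+1}=\A^c_{N_E+1}$. We have $0<\mu<1$, since $xg'(x)<1<(x+1)g'(x)$.

To state the theorem we need a measure of entanglement. Consider three finite-dimensional systems $A$, $B$, $E$, held by Alice, Bob, and Eve. Let $\|x\|_{[0]}$ be the Hilbert-space norm on their tensor product, and let
\begin{equation}
\|x\|_{[1]}\equiv\inf\Big\{\sum_y\|a_y\|\,\|b_y\|\,\|e_y\| \;:\; x=\sum_y a_y\otimes b_y\otimes e_y\Big\}
\end{equation}
be the projective norm. For $0<\theta<1$, let $\|x\|_{[\theta]}$ be the complex interpolation norm between them \cite{BL76}. For a unit vector $\psi$ we define
\begin{equation}\label{eq:T}
T(\psi)\equiv\lim_{\theta\downarrow0}\frac1\theta\ln\|\psi\|_{[\theta]}^2,\qquad
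\cE_{AB}\equiv T-H(E),\qquad \cE_{AE}\equiv T-H(B).
\end{equation}

\begin{proposition}\label{prop:T}
The limit in \eqref{eq:T} exists. The following statements hold, as do those obtained by permuting the parties.
\begin{enumerate}
\item[(i)] $T$ is continuous and invariant under local isometries.
\item[(ii)] $\cE_{AB}$ is nonnegative. It does not increase on average when Alice or Bob performs a measurement with one Kraus operator per outcome.
\item[(iii)] $\cE_{AB}$ is a convex function of $\rho_{AB}$.
\item[(iv)] $\cE_{AB}\le E_R(\rho_{AB})$, the relative entropy of entanglement.
\item[(v)] $\cE_{AB}\ge I(K;B)-I(K;E)$ if $K$ is the outcome of a measurement on $A$ with finitely many outcomes.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:T}. By (i), $T$ is a continuous function of the reduced state of any two parties. It therefore remains defined when the third party is infinite-dimensional.

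Now let $\rho$ be a state of a mode $A'$ and of two finite-dimensional memories, $B'$ held by Bob and $E'$ held by Eve. Alice holds $A'$ and a system purifying $\rho$. We denote by $\Delta(\rho)\ge0$ the average decrease of $\cE_{AE}$ when she heterodynes $A'$.

\begin{theorem}\label{thm:moe}
Suppose that $\rho_{A'}$ is supported on finitely many Fock levels, and send $A'$ through $U_\kappa$. Then
\begin{equation}\label{eq:moe-a}
H(E|E')+\Delta(\rho)\ge g(\kb).
\end{equation}
Moreover, for every $N\ge0$, with the parameters in \eqref{eq:params},
\begin{equation}\label{eq:moe-b}
H(E|E')+\Delta(\rho)\ge g(N_E)+\mu\,[H(B|B')-g(N_B)] .
\end{equation}
\end{theorem}

The proof occupies Appendices~\ref{app:weak} and \ref{app:moe}. Inequality \eqref{eq:moe-a} says that side information can push the output entropy below its vacuum value only by using up at least as much entanglement. When both memories are trivial, $\Delta=0$. Then \eqref{eq:moe-a} is the theorem of \cite{GHG15} for $\A^c_\kappa$, and \eqref{eq:moe-b} is the tangent-line form of the constrained theorem \cite{DTG17,QWG16} that Qi and Wilde applied to the amplifier's degrading channel.

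\section{Classical communication with feedback}
\label{sec:classical}

Let $\N$ be a gauge-covariant Gaussian channel with finitely many input and output modes. Let $\hat H=\sum_{jk}h_{jk}\hat a_j^\dagger\hat a_k$ be the input energy, with $h$ positive definite, and fix a budget $\mathsf E>0$.

In a \emph{feedback code} of length $n$, Alice holds a uniformly distributed message $M$. In each round she applies a channel, depending on $M$ and on the feedback so far, that produces an input for $\N$ and updates her quantum memory. Bob applies an instrument to the output and his own memory, and he sends her the outcome. He may also send feedback before the first round. At the end he measures his memory to estimate $M$. The memories are arbitrary separable Hilbert spaces, and the feedback alphabets are arbitrary countable sets. The input energy, averaged over rounds, messages, and feedback, is at most $\mathsf E$. The feedback capacity is the supremum of the rates achievable with vanishing error and no initial entanglement.

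\subsection{Achievable rate}

We recall the following from \cite{GHG15} (Proposition~1 and Section~4 there).

\begin{theorem}[\cite{GHG15}]\label{thm:ghg}
Up to a passive unitary at the output, $\N=(\A_{\kappa_1}\otimes\cdots\otimes\A_{\kappa_d})\circ\mathcal L$, where $\kappa_j\ge1$ and $\mathcal L$ is a multimode quantum-limited attenuator. The classical capacity without feedback is achieved by coherent states and equals
\begin{equation}\label{eq:C}
C(\N,\mathsf E)=\max_{\Tr\hat H\rho\le\mathsf E}H(\N(\rho))-\sum_{j=1}^d g(\kb_j).
\end{equation}
\end{theorem}

\subsection{Upper bound for the feedback capacity}

\begin{theorem}\label{thm:main}
The feedback capacity of $\N$ equals $C(\N,\mathsf E)$. More precisely, suppose that Alice and Bob initially share a finite-dimensional state $\varrho$, independent of $M$. Then every feedback code of length $n$ with error probability $P_e$ satisfies
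\begin{equation}\label{eq:main}
(1-P_e)\ln|M|\le n\,C(\N,\mathsf E)+E_R(\varrho)+\ln2 .
\end{equation}
\end{theorem}

\begin{proof}
Fix $\eta>0$. We first reduce to finite dimensions.

In round $i$, let Alice test whether her input has at most $J_i$ photons, and let her send the vacuum if it does not. The test commutes with $\hat H$, so it does not raise the energy of that input. Its effect on the state vanishes in trace norm as $J_i\to\infty$. We choose $J_n$ first, then $J_{n-1}$, and so on. When $J_i$ is chosen, the later inputs already have bounded energy, so their mean energies change arbitrarily little. We obtain a code with energy at most $\mathsf E+\eta$ whose final state is within trace distance $\eta$ of the original one. We regard $\mathcal L$, which adds no photons, as part of Alice's operations.

Next we split each amplifier environment by the isometry $E\to\tilde EO$ given by
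\begin{equation}\label{eq:cutoff}
\ket k\mapsto\ket k\ket0\quad(k<L),\qquad \ket k\mapsto\ket L\ket k\quad(k\ge L).
\end{equation}
We give $\tilde E$ to Eve and the overflow $O$ to Bob, who stores it. As $L\to\infty$, the mean photon number of $O$ tends to zero uniformly over inputs with bounded photon number. We may therefore assume that $H(O)\le\eta$ for all such inputs. Adding $O$ to the first argument of a conditional entropy then changes it by at most $\eta$.

Finally, we let Eve purify $\varrho$, and we let Alice and Bob keep the dilations of their own operations. Given $M$ and the feedback transcript $F$, the three parties now share a pure state, in which Bob's memory $B'$ and Eve's memory $E'$ have finite-dimensional supports.

Consider one use of one amplifier, for fixed values of $M$ and $F$. By \eqref{eq:hadamard}, the new state of Alice and Eve is the average over heterodyne outcomes of their conditional state, tensored with a state of $\tilde E$. By Proposition~\ref{prop:T}(i) and (iii), $\cE_{AE}$ decreases by at least $\Delta$. Since $\cE_{AB}-\cE_{AE}$ is Bob's entropy minus Eve's,
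\begin{equation}\label{eq:step}
\cE_{AB}^{\rm after}-\cE_{AB}^{\rm before}\le H(BO|B')-H(\tilde E|E')-\Delta
\le H(BO|B')-[H(E|E')+\Delta]+\eta .
\end{equation}
By \eqref{eq:moe-a}, the bracket is at least $g(\kb)$. This also holds for $\kappa=1$, where $E$ is trivial.

Let $B_iO_i$ denote all the outputs and overflows of round $i$, and put $S_i\equiv H(B_iO_i|B'FM)$. We apply \eqref{eq:step} to the $d$ amplifiers in turn, use the chain rule, and average over $M$ and $F$. Between channel uses, Alice's isometries preserve $\cE_{AB}$, and Bob's instruments do not increase its average. Proposition~\ref{prop:T}(ii) and (iv) therefore give
\begin{equation}\label{eq:ent-sum}
0\le\Ex\,\cE_{AB}^{\rm final}\le E_R(\varrho)+\sum_{i=1}^nS_i-n\sum_jg(\kb_j)+nd\eta .
\end{equation}

The information $I(M;B'F)$ starts at zero and does not increase under Bob's instruments. In round $i$ it increases by
\[
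I(M;B_iO_i|B'F)=H(B_iO_i|B'F)-S_i\le H(B_i)+d\eta-S_i .
\]
By concavity of entropy,
\begin{equation}\label{eq:info-sum}
I(M;B'F)^{\rm final}\le n\max_{\Tr\hat H\rho\le\mathsf E+\eta}H(\N(\rho))-\sum_{i=1}^nS_i+nd\eta .
\end{equation}
Adding \eqref{eq:ent-sum} and \eqref{eq:info-sum} cancels the $S_i$. We apply Fano's inequality and let $\eta\to0$. The maximum is concave, hence continuous, in the energy, so we obtain \eqref{eq:main}. Achievability is Theorem~\ref{thm:ghg}.
\end{proof}

\section{Trading classical against quantum or private resources}
\label{sec:tradeoff}

We now take the channel to be $\A_\kappa$ with $\kappa>1$ and mean input photon number at most $N_S$. No entanglement or key is shared in advance. A feedback code sends a classical message $M$ at rate $C\ge0$, together with one of two resources at rate $Q\ge0$. In the classical--quantum task the second resource is quantum information. In the public--private task it is a uniformly distributed message, to be kept secret from an eavesdropper who holds $M$, the feedback, and all the amplifier environments. The final state must approach the ideal one in trace distance.

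\subsection{Achievable rate region}

\begin{theorem}[\cite{WHG12,QW17}]\label{thm:ach}
For either task, the following rates are achievable without feedback, for every $\lambda\in[0,1]$:
\begin{align}
C&\le g(\kappa N_S+\kb)-g(\kappa\lambda N_S+\kb),\label{eq:region1}\\
Q&\le g(\kappa\lambda N_S+\kb)-g(\kb[\lambda N_S+1]).\label{eq:region2}
\end{align}
\end{theorem}

\subsection{Outer bound for the capacity region}

\begin{theorem}\label{thm:region}
For either task, the capacity region of $\A_\kappa$ with classical feedback is the union over $\lambda\in[0,1]$ of the regions \eqref{eq:region1}--\eqref{eq:region2}.
\end{theorem}

\begin{proof}
A code for either task yields a secret key $K$ of rate $Q$, which Alice obtains by a final measurement on her memory. In the quantum task, she sends half of a maximally entangled state, and both parties measure in its Schmidt basis. In the private task, she prepares a uniform superposition of private messages and keeps a coherent copy.

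We reduce to finite dimensions as in the proof of Theorem~\ref{thm:main}. Replacing $E$ by $\tilde E$ can only weaken the eavesdropper. Proposition~\ref{prop:T}(v), followed by the Fano and Alicki--Fannes \cite{AF04} inequalities, gives
\begin{equation}\label{eq:key}
\Ex\,\cE^{\rm final}_{AB}\ge H(K|E'FM)-H(K|B'FM)\ge n[Q-o(1)],
\end{equation}
where $o(1)$ vanishes as $n\to\infty$ and $\eta\to0$.

Fix $N\ge0$. We bound the bracket in \eqref{eq:step} by \eqref{eq:moe-b} and use $H(B|B')\ge H(BO|B')-\eta$. Summing over the rounds gives
\begin{equation}\label{eq:ent-sum2}
\frac1n\Ex\,\cE^{\rm final}_{AB}\le g(N_B)-g(N_E)+(1-\mu)\Big[\frac1n\sum_iS_i-g(N_B)\Big]+2\eta .
\end{equation}
By \eqref{eq:info-sum} and Fano's inequality, $\frac1n\sum_iS_i\le g(\kappa N_S+\kb)-C+o(1)$. Since $\mu<1$, every achievable pair satisfies
\begin{equation}\label{eq:tangent}
Q\le g(N_B)-g(N_E)+(1-\mu)\big[g(\kappa N_S+\kb)-g(N_B)-C\big]
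\end{equation}
for all $N\ge0$. Theorem~\ref{thm:main} gives $0\le C\le g(\kappa N_S+\kb)-g(\kb)$. Hence there is a $\lambda\in[0,1]$ for which \eqref{eq:region1} is an equality. For $N=\lambda N_S$ the bracket in \eqref{eq:tangent} vanishes, and we obtain \eqref{eq:region2}.
\end{proof}

\section{Broadcast amplifier channel with feedback}
\label{sec:broadcast}

Suppose that the mode $E$ goes to a second receiver, Charlie. Without feedback, his largest rate is $C_0\equiv g(N_C)-g(\kb)$, where $N_C\equiv\kb(N_S+1)$ \cite{QW17}. By \eqref{eq:hadamard}, Bob's heterodyne outcome determines Charlie's state. Coherent states and heterodyne receivers therefore give a physically degraded classical broadcast channel, for which feedback is useless \cite{ElGamal81}. This is no longer true for quantum strategies.

\begin{theorem}\label{thm:broadcast}
Let $1<\kappa<2$ and $N_S>(\kappa-1)/(2-\kappa)$. With classical feedback from both receivers, Alice can communicate to Charlie at a rate strictly greater than $C_0$.
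\end{theorem}

\begin{proof}
The protocol has two phases, each with mean photon number $N_S$. We apply the coding theorems below after photon-number cutoffs such as \eqref{eq:cutoff}, which change the entropies arbitrarily little.

In the first phase, Alice sends halves of two-mode squeezed vacua and keeps the other halves $A$. The hypothesis says that $N_C<N_S$, so $H(B|A)=g(N_C)-g(N_S)<0$. When this conditional entropy is negative, Bob can transfer his share to Alice by sending her only classical messages \cite{HOW07}. She then purifies Charlie's modes. With classical messages from Charlie to Alice, they distill entanglement at rate $g(N_C)$ \cite{DW05}.

The second phase uses Shor's theorem \cite{Shor04}, as applied to bosonic channels in \cite{WHG12}. An ensemble $\{p_x,\rho_x\}$ with average $\rho$ consumes entanglement at rate $\sum_xp_xH(\rho_x)$ and achieves the classical rate
\[
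H(\A^c_\kappa(\rho))+\sum_xp_x[H(\rho_x)-H(\A_\kappa(\rho_x))].
\]
We take Gaussian displacements of $\tau_N$ with average $\tau_{N_S}$. This consumes $g(N)$ and achieves $g(N_C)+g(N)-g(\kappa N+\kb)=C_0+g(N)-O(N)$.

Each channel use in the second phase requires $g(N)/g(N_C)$ uses in the first. The overall rate exceeds $C_0$ if
\[
g(N)\Big[1-\frac{C_0}{g(N_C)}\Big]-O(N)>0 .
\]
The bracket equals $g(\kb)/g(N_C)>0$, and $g(N)/N\to\infty$ as $N\to0$. The inequality thus holds for small $N$.
\end{proof}

\section{Discussion}
\label{sec:discussion}

Tracking the sum of message information and entanglement through a feedback protocol is the method of \cite{DQSW19}, which used the entropy of Bob's memory. Wilde \cite{Wilde26} refined it with the entanglement of formation. A tight bound for the amplifier needs a measure that meets two competing demands. It must assign only $O(N)$ to an amplified squeezed vacuum with $N$ photons, because sending that state costs only $O(N)$ in classical rate. Half the mutual information, of order $N\ln(1/N)$, is already too large. Yet the measure must pay in full for any later dense-coding advantage.

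The definition \eqref{eq:T} is modeled on relations between bipartite and tripartite relative entropies of entanglement \cite{PV01,LPSW05}. It builds in the identity $\cE_{AB}-\cE_{AE}=H(B)-H(E)$, which moves the problem to the entanglement-breaking channel $\A_\kappa^c$. We need no additivity property of $T$.

Several tools in the appendices have earlier sources. Entropy inequalities were obtained by differentiating interpolation inequalities in \cite{Wilde15,SBT17}. The functions $h_B$ and $h_E$ are the usual building blocks of monotone metrics \cite{Petz96}. The splitting step uses the chain-rule argument for Hadamard channels \cite{BHTW10}, and driving the input to a fixed point by attenuation follows \cite{GHG15}. The main new ingredient is Lemma~\ref{lem:weak}, which bounds from below the entanglement destroyed by a weak measurement.

\section{Conclusion}
\label{sec:conclusion}

We have shown that Shannon's feedback theorem holds for all gauge-covariant bosonic Gaussian channels under phase-invariant quadratic energy constraints. For the quantum-limited amplifier it also holds along both trade-off curves, while it can fail for the broadcast region.

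Three questions remain open. We have not treated phase-sensitive channels, whose unassisted capacities were recently determined \cite{ALG26,GA26}. Theorem~\ref{thm:region} concerns nonnegative rates, and we have not shown that the bound on $C+2Q$ in \cite{QW17} survives feedback when entanglement is consumed. Finally, the broadcast capacity region with feedback is unknown.

\appendix

\section{Properties of $T$}
\label{app:T}

We use three standard facts about complex interpolation \cite[Chapters 4 and 5]{BL76}.
\begin{enumerate}
\item Let $\mathcal K(\zeta)$ be a bounded analytic family of linear maps on the strip $0\le\Re\zeta\le1$. Suppose that it has norm at most $1$ from $X_0$ to $Y_0$ on $\Re\zeta=0$, and at most $c$ from $X_1$ to $Y_1$ on $\Re\zeta=1$. Then $\mathcal K(\theta)$ has norm at most $c^\theta$ from $X_\theta$ to $Y_\theta$.
\item $[L^2(X_0),L^1(X_1)]_\theta=L^{r}(X_\theta)$ isometrically, where $r\equiv2/(1+\theta)$.
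\item By reiteration, $\ln\|x\|_{[\theta]}$ is convex in $\theta$.
\end{enumerate}

By the third fact, $T_\theta(\psi)\equiv\theta^{-1}\ln\|\psi\|^2_{[\theta]}$ is nondecreasing in $\theta$. It is nonnegative because $\|\cdot\|_{[1]}\ge\|\cdot\|_{[0]}$. Hence the limit $T$ exists.

Any two unit vectors satisfy $\phi=U\psi$ for a unitary with $\|U-I\|=\|\phi-\psi\|$; take an $SU(2)$ rotation in a plane containing them. The norm of $U$ for $\|\cdot\|_{[1]}$ is at most $1+c\|\phi-\psi\|$, with $c$ depending only on the dimensions. By the first fact, the functions $T_\theta$ are Lipschitz uniformly in $\theta$. Local isometries and their adjoints contract both endpoint norms, so local isometries preserve $\|\cdot\|_{[\theta]}$. This proves (i).

The uniform Lipschitz bound also gives a differentiation rule. If $x(\theta)$ is differentiable and $x(0)=\sqrt p\,\psi$ with $p>0$, then
\begin{equation}\label{eq:diff}
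\frac{d}{d\theta}\Big|_{0^+}\|x(\theta)\|_{[\theta]}^{r}=2\Re\langle x(0),x'(0)\rangle+p\,T(\psi)-p\ln p .
\end{equation}

\begin{lemma}\label{lem:filter}
Let $z$ be a standard complex Gaussian variable, or a random variable with finitely many values. Let $M_z$ act on $A$, with $\Ex M_z^\dagger M_z\le I$, $M_z\psi=\sqrt{p_z}\,\psi_z$, and $\Ex p_z=1$. Let $G^B_z(\zeta)$ and $G^E_z(\zeta)$ be entire functions with values in the operators on $B$ and on $E$. Suppose that they are contractions for imaginary $\zeta$ and fix $\psi_z$ at $\zeta=0$. Suppose also that all these operators are bounded by $c\,e^{c|z|}$ for $|\Re\zeta|\le1$. If
\begin{equation}\label{eq:filter-hyp}
\Ex\,\|G^B_z(1+it)b\|^2\,\|G^E_z(1+it)e\|^2\le \exp(\delta)
\end{equation}
for all real $t$ and all unit vectors $b$ and $e$, then
\begin{equation}\label{eq:filter}
\Ex\,p_z\Big[T(\psi_z)-\ln p_z+2\Re\bra{\psi_z}G^{B\,\prime}_z(0)+G^{E\,\prime}_z(0)\ket{\psi_z}\Big]\le T(\psi)+\delta .
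\end{equation}
\end{lemma}

\begin{proof}
Let $\mathcal K(\zeta)$ map a vector $x$ to the function $z\mapsto[M_z\otimes G_z^B(\zeta)\otimes G_z^E(\zeta)]x$. On $\Re\zeta=0$ it is a contraction into $L^2(\|\cdot\|_{[0]})$. On $\Re\zeta=1$, the Cauchy--Schwarz inequality and \eqref{eq:filter-hyp} show that it maps each unit product vector to a function of norm at most $\exp(\delta/2)$ in $L^1(\|\cdot\|_{[1]})$. Hence
\[
\Ex\,\|(\mathcal K(\theta)\psi)_z\|^r_{[\theta]}\le \exp(r\theta\delta/2)\,\|\psi\|^r_{[\theta]} .
\]
Both sides equal one at $\theta=0$. We differentiate there using \eqref{eq:diff}. The exponential bounds justify dominated convergence.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:T}(ii)--(v)]
Powers of positive operators are taken on their supports.

(ii) Let Alice measure with finitely many outcomes. We let $z$ have the true outcome distribution and rescale the Kraus operators so that $p_z=1$. Take $G^B_z=I$ and $G^E_z(\zeta)=(\rho_E^z)^{\zeta/2}\rho_E^{-\zeta/2}$. Since $\Ex\rho^z_E=\rho_E$, \eqref{eq:filter-hyp} holds with $\delta=0$. Then \eqref{eq:filter} reads $\Ex[T(\psi_z)-H(\rho^z_E)]\le T(\psi)-H(\rho_E)$. This says that $\cE_{AB}$ is a concave function of $\rho_{BE}$, so Jensen's inequality covers infinitely many outcomes. The argument for Bob is symmetric. If Alice and then Bob measure in orthonormal bases, the resulting states are products, for which $\cE_{AB}=0$. Hence $\cE_{AB}\ge0$.

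(iii) Let $\psi_k$ purify $\rho_{AB}^k$. Then $\Psi=\sum_k\sqrt{p_k}\,\psi_k\otimes\ket k$ purifies the mixture, with the label given to Eve. Her marginal $\omega$ satisfies $\bra k\omega\ket k=p_k\rho_E^k$. Define
\[
\mathcal K(\zeta)(x_k)_k=\sum_k\omega^{\zeta/2}\big[(p_k\rho^k_E)^{-\zeta/2}x_k\otimes\ket k\big].
\]
On $\Re\zeta=0$ this is a contraction from $\ell^2(\|\cdot\|_{[0]})$ to $\|\cdot\|_{[0]}$. On $\Re\zeta=1$ each summand is a contraction acting on Eve's system, so it is a contraction from $\ell^1(\|\cdot\|_{[1]})$ to $\|\cdot\|_{[1]}$. We interpolate, set $x_k=\sqrt{p_k}\,\psi_k$, and use \eqref{eq:diff}:
\[
T(\Psi)-H(\omega)+H(p)+\sum_kp_kH(\rho^k_E)\le\sum_kp_kT(\psi_k)+H(p).
\]
This is the claimed convexity.

(iv) Let $\sigma=\sum_yq_y\ket{a_yb_y}\bra{a_yb_y}$ be a separable state whose support contains that of $\rho_{AB}$. Put $\phi_y=\sqrt{q_y}\,\sigma^{-1/2}\ket{a_yb_y}$. Then $\sigma^{1/2}=\sum_y\sqrt{q_y}\ket{a_yb_y}\bra{\phi_y}$ and $\sum_y\ket{\phi_y}\bra{\phi_y}\le I$. By Cauchy--Schwarz, $\|\sigma^{1/2}x\|_{[1]}\le\|x\|_{[0]}$. Interpolating $\sigma^{\zeta/2}$ gives $\|\sigma^{\theta/2}\psi\|_{[\theta]}\le1$, and \eqref{eq:diff} gives $T\le-\Tr\rho_{AB}\ln\sigma$. Since $H(E)=H(AB)$, we obtain $\cE_{AB}\le D(\rho_{AB}\|\sigma)$.

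(v) Monotonicity of $\cE_{AE}$ gives $T\ge I(K;B)+\Ex\,T(\psi_K)$. Nonnegativity of $\cE_{AB}$ gives $\Ex\,T(\psi_K)\ge H(E|K)$. We subtract $H(E)$.
\end{proof}

\section{Entanglement destroyed by a weak measurement}
\label{app:weak}

Let $B$ and $E$ be finite-dimensional, and let $\rho_{BE}$ have invertible marginals. Let $z$ be a standard complex Gaussian variable. Suppose that a measurement on Alice's purification gives a decomposition $\rho_{BE}=\Ex\,p_z\rho_{BE}^z$ with
\begin{equation}\label{eq:weak}
p_z\rho^z_{BE}=\rho_{BE}+\sqrt\eps\,(\bar zX+zX^\dagger)+O\big(\eps\,\mathrm{poly}(|z|)\big)
\end{equation}
as $\eps\to0$. Let $X_B$ and $X_E$ be the partial traces of $X$. In an eigenbasis of $\rho_B$, with eigenvalues $\sigma_i$, define
\begin{equation}\label{eq:h}
h_B(u)\equiv\sum_{i,j}\frac{|(X_B)_{ij}|^2}{(1-u)\sigma_i+u\sigma_j},\qquad 0\le u\le1,
\end{equation}
and define $h_E$ in the same way.

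\begin{lemma}\label{lem:weak}
For every $s\in[0,1]$ and every interval $\mathcal I\subseteq[0,1]$ of length $s$,
\begin{equation}\label{eq:weak-bound}
\liminf_{\eps\to0}\frac{\cE_{AE}(\rho)-\Ex\,p_z\,\cE_{AE}(\rho^z)}{\eps}\ge\int_0^sh_E(u)\,du-\int_{\mathcal I}h_B(u)\,du .
\end{equation}
\end{lemma}

\begin{proof}
By continuity we may assume $0<s<1$. We construct the operators $G_z^B$ and $G_z^E$ for Lemma~\ref{lem:filter}.

\emph{Construction for one party.} Let $\sigma$ and $X$ denote that party's marginal and partial trace. Fix an interval $[u_0,u_1]\subseteq[0,1]$ of length $\ell\in(0,1)$, and write $u_0=\xi(1-\ell)$ with $\xi\in[0,1]$. Put
\[
c=\frac{\ell}{1-\ell},\qquad r_{ij}=\frac{\sigma_i\sigma_j}{(1-\xi)\sigma_i+\xi\sigma_j},\qquad
\alpha_{ij}=\sigma_i+c\,r_{ij},\qquad\beta_{ij}=\sigma_j+c\,r_{ij}.
\]
Direct substitution gives
\[
\frac{\beta_{ij}}{\alpha_{ij}}=\frac{\sigma_j}{\sigma_i}\cdot\frac{(1-u_0)\sigma_i+u_0\sigma_j}{(1-u_1)\sigma_i+u_1\sigma_j},
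\]
and therefore
\begin{equation}\label{eq:interval}
\frac{\ln(\beta_{ij}/\alpha_{ij})}{\beta_{ij}-\alpha_{ij}}=\int_{[0,1]\setminus[u_0,u_1]}\frac{du}{(1-u)\sigma_i+u\sigma_j}.
\end{equation}
When $\sigma_i=\sigma_j$, the left side is read as $1/\alpha_{ij}$.

For complex numbers $m_{ij}$ and nonzero real numbers $w_{ij}$, to be chosen later, define
\[
P(\zeta)_{ij}=m_{ij}\frac{1-e^{-w_{ij}\zeta/2}}{w_{ij}},\qquad Y_z(\zeta)=\bar zP(\zeta)-zP(-\bar\zeta)^\dagger .
\]
The function $Y_z$ is entire, and it is anti-Hermitian for imaginary $\zeta$. For real $t$, put $P_\pm=P(\pm1+it)$ and $R=P_+-P_-$. Define $R_1$ and $R_2$ by $(R_1)_{ij}=r_{ij}R_{ij}/\sigma_j$ and $(R_2)_{ij}=r_{ij}R_{ij}/\sigma_i$, so that $R=(1-\xi)R_1+\xi R_2$. With $V\equiv(1-\xi)R_1^\dagger R_1+\xi R_2R_2^\dagger$ we have
\begin{equation}\label{eq:V}
|\langle R\rangle|^2\le\langle V\rangle\ \text{ in every state},\qquad \Tr\sigma V=\sum_{i,j}r_{ij}|R_{ij}|^2 .
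\end{equation}
The Hermitian operator
\[
\Xi(t)\equiv\tfrac12(R^\dagger R+RR^\dagger)+\tfrac12[P_+^\dagger,P_+]-\tfrac12[P_-^\dagger,P_-]+cV
\]
is a finite sum $\sum_\nu\Xi_\nu e^{i\nu t}$ over real frequencies, with $\Xi_{-\nu}=\Xi_\nu^\dagger$. We set
\[
\Lambda(\zeta)=-\sum_{\nu\ne0}\Xi_\nu\frac{e^{\nu\zeta}-1}{2\sinh\nu},\qquad
G_z(\zeta)=e^{\sqrt\eps\,Y_z(\zeta)}\,e^{\eps\Lambda(\zeta)}\,e^{-\eps\zeta\Xi_0/2}.
\]
At $\zeta=x+it$ we have $\Lambda+\Lambda^\dagger=-\sum_{\nu\ne0}\Xi_\nu e^{i\nu t}\sinh(\nu x)/\sinh\nu$. Thus $G_z$ is unitary for imaginary $\zeta$. It equals $I$ at $\zeta=0$, and it obeys the growth bound of Lemma~\ref{lem:filter}.

\emph{The line $\Re\zeta=1$.} Let $b$ be a unit vector, and let $\langle\cdot\rangle$ denote the expectation in the unit vector $e^{-i\eps t\Xi_0/2}b$. With $Y=Y_z(1+it)=\bar zP_+-zP_-^\dagger$,
\[
\|G_z(1+it)b\|^2=1+\sqrt\eps\,\langle\bar zR+zR^\dagger\rangle+\eps\big\langle Y^\dagger Y+\tfrac12Y^2+\tfrac12Y^{\dagger2}-\Xi(t)\big\rangle+O\big(\eps^{3/2}e^{O(|z|)}\big),
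\]
uniformly in $t$ and $b$. Using $\Ex|z|^2=1$ and $\Ex z^2=0$, the coefficient of $\eps$ has mean $-c\langle V\rangle$.

We use this construction for Bob with the interval $\mathcal I$, and for Eve with the interval $[s,1]$. Their constants are $c=s/(1-s)$ and $1/c$. The left side of \eqref{eq:filter-hyp} is then
\[
1+\eps\Big[2\Re\big(\langle R_B\rangle\overline{\langle R_E\rangle}\big)-c\langle V_B\rangle-c^{-1}\langle V_E\rangle\Big]+O(\eps^{3/2}).
\]
The bracket is nonpositive by \eqref{eq:V}. Hence Lemma~\ref{lem:filter} applies with $\delta=O(\eps^{3/2})$. For $M_z$ we take the square root of $(\rho_{BE}^{-1/2}p_z\rho^z_{BE}\rho_{BE}^{-1/2})^{\mathsf T}$, acting on a minimal purification.

\emph{The derivative at $\zeta=0$.} By \eqref{eq:weak}, each party contributes to the left side of \eqref{eq:filter} the term
\begin{equation}\label{eq:value}
\eps\Big[2\Re\sum_{i,j}\overline{X_{ij}}\,m_{ij}-\sum_\nu\frac{\nu}{\sinh\nu}\Tr\sigma\Xi_\nu\Big]+O(\eps^{3/2}),
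\end{equation}
where the weight is one for $\nu=0$. Omitting the indices $ij$, we compute
\[
\Tr\sigma\Xi(t)=\sum_{i,j}\frac{|m|^2}{w^2}\Big[\frac{\alpha+\beta}2\big(e^w-2+e^{-w}\big)+\frac{\beta-\alpha}2\Big(e^{-w}-e^w+4\sinh\frac w2\cos\frac{wt}2\Big)\Big].
\]
The weights $\nu/\sinh\nu$ replace $4\sinh(w/2)\cos(wt/2)$ by $2w$. The bracket in \eqref{eq:value} therefore equals
\[
\sum_{i,j}\Big\{2\Re(\overline{X}\,m)-\frac{|m|^2}{w^2}\big[(e^w-1-w)\alpha+(e^{-w}-1+w)\beta\big]\Big\}.
\]
If $\alpha\ne\beta$, we choose $w=\ln(\beta/\alpha)$ and $m=Xw/(\beta-\alpha)$. The summand is then $|X|^2\ln(\beta/\alpha)/(\beta-\alpha)$. If $\alpha=\beta$, we choose $m=X/\alpha$ and let $w\to0$ after $\eps\to0$, which gives $|X|^2/\alpha$. By \eqref{eq:interval} and \eqref{eq:filter},
\begin{equation}\label{eq:Tdrop}
T(\rho)-\Ex\,p_z[T(\rho^z)-\ln p_z]\ge\eps\Big[\int_{[0,1]\setminus\mathcal I}h_B+\int_0^sh_E\Big]-o(\eps).
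\end{equation}

Finally, the second-order expansion of the relative entropy gives
\begin{equation}\label{eq:Hdrop}
H(\rho_B)-\Ex\,p_z[H(\rho_B^z)-\ln p_z]=\Ex\,D(p_z\rho_B^z\|\rho_B)=\eps\int_0^1h_B+o(\eps).
\end{equation}
Dominated convergence applies because $0\le D(x\|\sigma)-\Tr(x-\sigma)\le\Tr(x-\sigma)^2\sigma^{-1}$ for $x\ge0$. Subtracting \eqref{eq:Hdrop} from \eqref{eq:Tdrop} proves the lemma.
\end{proof}

\section{Proof of Theorem~\ref{thm:moe}}
\label{app:moe}

Fix $B'$ and $E'$. For states of $A'B'E'$ with finite mean photon number, define
\[
\Gamma(\rho)\equiv H(E|E')-g(N_E)-\mu[H(B|B')-g(N_B)],\qquad\Phi\equiv\Gamma+\Delta .
\]
For \eqref{eq:moe-b} the parameters are those of \eqref{eq:params}. For \eqref{eq:moe-a} we take $N=0$ and replace $\mu$ by zero. In both cases we must show that $\Phi\ge0$.

The function $\Phi$ is trace-norm continuous on sets of bounded mean photon number. For $\Gamma$ this is the continuity of entropy at bounded energy. For $\Delta$ it follows from Proposition~\ref{prop:T}(i), since the heterodyne densities converge pointwise and in $L^1$.

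\subsection{Splitting off a weak beam}

We mix $A'$ with an independent mode in the state $\tau_N$ on a beamsplitter that sends a fraction $\eps$ of $A'$ to output $1$ and the rest to output $2$. Let $\rho_\eps$ be the state of output $1$ and the memories. We heterodyne output $1$ and write the outcome as $\sqrt{N+1}\,z$. Let $p_z$ be the density of $z$ relative to the standard complex Gaussian, and let $\rho^z$ be the conditional state of output $2$ and the memories. We claim that
\begin{equation}\label{eq:split}
\Phi(\rho)\ge\Phi(\rho_\eps)+\Ex\,p_z\Phi(\rho^z).
\end{equation}

To see this, amplify both outputs. By \eqref{eq:hadamard}, the outcome $Z$ can be obtained from $B_1$, and $E_1$ can be obtained from $Z$. Beamsplitter covariance, the chain rule, and data processing give
\begin{align*}
H(E|E')+g(N_E)&=H(E_1E_2|E')\ge H(E_1|E')+H(E_2|ZE'),\\
H(B|B')+g(N_B)&=H(B_1B_2|B')\le H(B_1|B')+H(B_2|ZB').
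\end{align*}
Heterodyning both outputs is equivalent to heterodyning $A'$ and the independent thermal mode. Hence $\Delta(\rho)=\Delta(\rho_\eps)+\Ex\,p_z\Delta(\rho^z)$, and \eqref{eq:split} follows.

\subsection{The weak beam to first order}

For an integer $J\ge0$ and for $\delta>0$, let $\cP_{J,\delta}$ be the set of states such that
\begin{equation}\label{eq:class}
\rho=\A_{N+1}(W),\qquad W=\sum_{k+l\le2J}\ket k\bra l\otimes W_{kl},\qquad\rho\ge\delta\,\rho_{A'}\otimes I_{B'E'} .
\end{equation}
The operator $W$ is Hermitian but need not be positive. This set is compact, being a closed bounded subset of a finite-dimensional space. Since $\tau_N=\A_{N+1}(\ket0\bra0)$, the beamsplitter can be moved in front of $\A_{N+1}$, where it mixes $W$ with the vacuum. Thus
\[
p_z\rho^z=\A_{N+1}(K_zWK_z^\dagger),\qquad K_z=(1-\eps)^{\hat a^\dagger\hat a/2}e^{\sqrt\eps\,\bar z\hat a}.
\]
The operator $K_z$ never raises the photon number. The last condition in \eqref{eq:class} is preserved by completely positive maps on $A'$. Hence $\rho^z\in\cP_{J,\delta}$ whenever $p_z>0$.

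Similarly $\rho_\eps=\A_{N+1}(W_\eps)$, where $W_\eps$ is the image of $W$ under pure loss of transmissivity $\eps$:
\begin{equation}\label{eq:Weps}
W_\eps=\ket0\bra0\otimes\rho_{B'E'}+\sqrt\eps\,\big(\ket1\bra0\otimes X+\ket0\bra1\otimes X^\dagger\big)+O(\eps),\qquad X\equiv\Tr_{A'}\hat aW .
\end{equation}
So $p_z\rho^z_{B'E'}=e^{|z|^2}\bra zW_\eps\ket z$ has the form \eqref{eq:weak}, with $\rho_{B'E'}\ge\delta I$. Let $h_B$ and $h_E$ be the corresponding functions \eqref{eq:h}.

\begin{lemma}\label{lem:local}
For each fixed $\rho\in\cP_{J,\delta}$, we have $\Phi(\rho_\eps)\ge-o(\eps)$.
\end{lemma}

\begin{proof}
The two outputs for $\rho_\eps$ are $\A_{N_B+1}(W_\eps)$ and $\A^c_{N_E+1}(W_\eps)$. Let $D_B$ be the relative entropy of the state of $BB'$ to $\tau_{N_B}\otimes\rho_{B'}$, and define $D_E$ likewise. With $v\equiv\Tr\hat a^\dagger\hat aW$,
\begin{equation}\label{eq:HD}
H(B|B')-g(N_B)=\eps v(N_B+1)g'(N_B)-D_B,\qquad H(E|E')-g(N_E)=\eps vN_Eg'(N_E)-D_E .
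\end{equation}

We expand the two relative entropies. Write either output state as $\omega+\chi$, where $\omega$ is its reference state. By \eqref{eq:iso}, $\omega^{-1/2}\chi\omega^{-1/2}$ is a band matrix in the photon number $k$, with entries $O(\sqrt\eps(1+k)^J)$. We apply the cutoff \eqref{eq:cutoff} with $L=\lceil\ln^2\eps\rceil$ and discard the overflow. The photon-number tails decay exponentially, so this changes both the conditional entropy and the cross entropy with the thermal state by $o(\eps)$. After the cutoff, $\pm\chi\le o(1)\,\omega$.

Let $\Theta(x,y)\equiv\ln(x/y)/(x-y)$. The Hessian of the relative entropy at $\omega$ is $\|\chi\|_\omega^2=\sum_{k,l}|\chi_{kl}|^2\Theta(\omega_k,\omega_l)$, in an eigenbasis of $\omega$. It is nonincreasing in $\omega$ for the operator order, and homogeneous of degree $-1$. Hence
\[
D(\omega+\chi\|\omega)=\int_0^1(1-t)\|\chi\|^2_{\omega+t\chi}\,dt=\tfrac12[1+o(1)]\,\|\chi\|^2_\omega .
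\]
By \eqref{eq:iso} and \eqref{eq:Weps}, the leading parts of $\chi$ are $\sqrt{\eps/(N_B+1)}\;\hat b^\dagger\tau_{N_B}\otimes X_B$ and $\sqrt{\eps/N_E}\;\hat e\,\tau_{N_E}\otimes X_E$, plus their adjoints. We sum over the photon number by dominated convergence and use the identity
\[
\Theta(x\sigma_i,\sigma_j)=\int_0^1\frac{du}{(1-u+ux)\,[(1-u)\sigma_i+u\sigma_j]} .
\]
With $\sigma_i$ the eigenvalues of the respective memory, this gives
\begin{align}
\frac{D_B}\eps&\to\sum_{i,j}|(X_B)_{ij}|^2\,\Theta\Big(\frac{N_B}{N_B+1}\sigma_i,\sigma_j\Big)=\int_0^1\frac{N_B+1}{N_B+u}\,h_B(1-u)\,du,\label{eq:DB}\\
\frac{D_E}\eps&\to\sum_{i,j}|(X_E)_{ij}|^2\,\Theta\Big(\frac{N_E+1}{N_E}\sigma_i,\sigma_j\Big)=\int_0^1\frac{N_E}{N_E+u}\,h_E(u)\,du.\label{eq:DE}
\end{align}

We next bound $\Delta(\rho_\eps)$. Let $h_B^\uparrow$ be the nondecreasing rearrangement of $h_B$. Since $h_B$ is convex, for each $s$ there is an interval $\mathcal I$ of length $s$ with $\int_{\mathcal I}h_B=\int_0^sh_B^\uparrow$. Every nonincreasing function $f:[0,1]\to[0,1]$ is, almost everywhere, an average of indicators of intervals $[0,s]$. For every such $f$, Lemma~\ref{lem:weak} therefore gives
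\begin{equation}\label{eq:Delta-f}
\liminf_{\eps\to0}\frac{\Delta(\rho_\eps)}\eps\ge\int_0^1f\,(h_E-h_B^\uparrow).
\end{equation}

\emph{Case of \eqref{eq:moe-b}.} Define the decreasing functions
\[
f_E(u)=\frac{N_E}{N_E+u},\qquad f_B(u)=\frac{g'(N_E)}{g'(N_B)}\,\frac{N_E}{N_B+u}.
\]
The terms in $v$ cancel by the choice of $\mu$. By \eqref{eq:HD}--\eqref{eq:DE} and the rearrangement inequality,
\[
\lim_{\eps\to0}\frac{\Gamma(\rho_\eps)}\eps=\int_0^1\big[f_B(u)h_B(1-u)-f_E(u)h_E(u)\big]du\ge\int_0^1(f_Bh_B^\uparrow-f_Eh_E).
\]
Adding \eqref{eq:Delta-f} with $f=f_E$ leaves $\int_0^1(f_B-f_E)h_B^\uparrow$. Both $f_B$ and $f_E$ have integral $N_Eg'(N_E)$, and $f_B/f_E$ is nondecreasing because $N_B\ge N_E$. So $f_B-f_E$ has integral zero and changes sign at most once, from negative to positive. Its integral against the nondecreasing function $h_B^\uparrow$ is nonnegative.

\emph{Case of \eqref{eq:moe-a}.} Here $W=\rho$ is a state, $v=\langle\hat a^\dagger\hat a\rangle$, and $\Gamma(\rho_\eps)/\eps\to\int_0^1f_E\,(v-h_E)$. Maximizing entry by entry over operators $Z_E$ on $E'$ shows that
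\[
h_E(u)=\max_{Z_E}\big[2\Re\langle Z_E^\dagger\hat a\rangle-u\langle Z_E^\dagger Z_E\rangle-(1-u)\langle Z_EZ_E^\dagger\rangle\big],
\]
and likewise for $h_B$. Let $Z_E$ and $Z_B$ attain $h_E(u)$ and $h_B(1-u)$, and put $S=\hat a-uZ_E-(1-u)Z_B$. The terms containing both $Z_E$ and $Z_B$ cancel in the following sum, because the two act on different systems:
\[
0\le\langle S^\dagger S\rangle+u(1-u)\big\langle(Z_E-Z_B)(Z_E-Z_B)^\dagger\big\rangle=v-u\,h_E(u)-(1-u)\,h_B(1-u).
\]
Thus $v-h_E(u)\ge(1-u)[h_B(1-u)-h_E(u)]$. With $f(u)=(1-u)f_E(u)$, the rearrangement inequality gives $\lim\Gamma(\rho_\eps)/\eps\ge\int_0^1f\,(h_B^\uparrow-h_E)$. Adding \eqref{eq:Delta-f} completes the proof.
\end{proof}

\subsection{From weak beams to all states}

We prove that $\Phi\ge0$ on $\cP_{J,\delta}$ by induction on $J$. If $J=0$, then $\rho=\tau_N\otimes\rho_{B'E'}$ and $\Phi=0$.

Let $J\ge1$ and put $y(\rho)\equiv\Tr W_{JJ}$. The operator-valued polynomial $\sum_{k,l}\bar z^kz^lW_{kl}/\sqrt{k!\,l!}$ is positive semidefinite, because it gives the heterodyne statistics of $\rho$. Its part of degree $2J$ is therefore positive semidefinite, with average $W_{JJ}/J!$ on the unit circle. So $y\ge0$. If $y(\rho)=0$, that part vanishes. The part of degree $2J-1$ is then both odd and positive semidefinite, so it vanishes too, and $\rho\in\cP_{J-1,\delta}$.

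Averaging over $z$ applies pure loss of transmissivity $1-\eps$ to $W$. Hence $\Ex\,p_z\,y(\rho^z)=(1-\eps)^Jy(\rho)$.

Fix $\eta>0$, and let $\rho$ attain the minimum $\Phi_*$ of $\Phi+\eta y$ on the compact set $\cP_{J,\delta}$. Each $\rho^z$ lies in the same set, so \eqref{eq:split} and Lemma~\ref{lem:local} give
\[
\Phi_*\ge\Phi_*+\eta\,[1-(1-\eps)^J]\,y(\rho)-o(\eps).
\]
Letting $\eps\to0$ forces $y(\rho)=0$. The induction hypothesis then gives $\Phi_*\ge0$. Since $\eta$ is arbitrary, $\Phi\ge0$ on $\cP_{J,\delta}$.

It remains to approximate a state $\rho$ of finite Fock support, at bounded energy, by members of these sets. For $N=0$ the first two conditions in \eqref{eq:class} already hold. For $N>0$, we regard Hilbert--Schmidt operators on $A'$ as two-mode vectors. Then $\tau_N^{1/2}$ is a two-mode squeezed vacuum, on which the ladder operators of the second mode act as multiples of those of the first. Consequently the vectors with finitely many excitations above it are exactly the vectors $P\tau_N^{1/2}$, with $P$ a polynomial in $\hat a$ and $\hat a^\dagger$.

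The vector $\rho^{1/2}$ has a finite mean number of these excitations. Truncating this number and normalizing gives states $P(\tau_N\otimes I)P^\dagger$ that converge to $\rho$ at bounded energy, where the coefficients of $P$ now act on $B'E'$. Using $\hat a\tau_N=\frac N{N+1}\tau_N\hat a$ and the commutation relation, each such state is a finite sum of terms $\hat a^{\dagger k}\tau_N\hat a^l\propto\A_{N+1}(\ket k\bra l)$ with coefficients on $B'E'$. So it satisfies the first two conditions in \eqref{eq:class}.

Mixing in a small amount of $\rho_{A'}\otimes I/\dim(B'E')$ preserves these two conditions and gives the third. By continuity $\Phi(\rho)\ge0$, which proves Theorem~\ref{thm:moe}.

\end{document}
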